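\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}
\newcommand{\asum}{\alpha_{sum}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{An Elementary Proof of the PSNE Error Bound for the Personalized PageRank Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Factorizing the Personalized PageRank (PPR) matrix is a standard way to embed a network. The PSNE algorithm of Lin et al.\ replaces this dense matrix $\Pi$ by a sparse estimate $\tilde\Pi$ built from sampled paths. Its main guarantee is $\|\Pi-\tilde\Pi\|_F\le\sqrt n((1-\alpha)^{T+1}+4\epsilon\asum)$. However, the known argument has two drawbacks. (1) It relies on spectral sparsification, and hence on effective resistances and matrix concentration. (2) It drops a factor that depends on the ratio of the degrees. We give a short, self-contained proof that uses no spectral theory. Each entry of the sampled Laplacian is, up to sign, a sum of small independent non-negative terms, so its square root is concentrated. The squared error of a row is then bounded by a multiple of its diagonal entry. This yields the stated bound for weighted graphs, with the same constant, order of sample size, and success probability, and it yields it row by row. Finally, we show by an example that spectral similarity alone does not imply the bound.
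\end{abstract}

\maketitle

\section{Introduction}
Network embedding represents the vertices of a graph by short vectors, which then serve as features for classification, clustering, and link prediction. One successful approach is to factorize a matrix of pairwise proximities such as the PPR matrix $\Pi$ \cite{strap}. Since $\Pi$ is dense, it has to be approximated first. For a graph with $n$ vertices and $m$ edges, PSNE \cite{psne} does this by sampling $N$ paths of length at most $T$. The main theorem of \cite{psne}, called Theorem 4 in its appendix, asserts that the output $\tilde\Pi$ satisfies
\begin{equation}\label{eq:main}
\|\Pi-\tilde\Pi\|_F\le\sqrt n\big((1-\alpha)^{T+1}+4\epsilon\,\asum\big).
\end{equation}
Here $\alpha$ is the decay factor, $\asum=\sum_{r=1}^T\alpha(1-\alpha)^r$, and $\epsilon$ is the accuracy associated with $N=O(Tm\log n/\epsilon^2)$ samples.

The existing argument raises two issues. (1) \textbf{It depends on a long chain of spectral results.} It starts from the sparsification theorem of Cheng et al.\ \cite{cheng}. That theorem compares multi-step Laplacians, bounds their effective resistances, and applies the sampling theorem of Spielman and Srivastava \cite{ss}, which in turn needs matrix concentration. The Courant--Fischer theorem and an inequality for singular values of products are then applied on top. (2) \textbf{It does not reach the stated constant on irregular graphs.} Passing from the symmetric normalization to the row normalization costs $\|D^{-1/2}\|_2\|D^{1/2}\|_2=\sqrt{d_{\max}/d_{\min}}$, where $D$ is the degree matrix. This factor appears in the calculation in \cite{psne} and is then replaced by $1$.

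We avoid both issues by working with single entries. Specifically, the weight given to a sampled path is small compared with the degree of either end. Thus, after each row is divided by its degree, one scalar tail bound applies to all entries. In square-root form, this bound says that the squared error of an entry is $O(\epsilon^2)$ times its size, and the sizes in a row have a bounded sum. Our contributions are the following.
\begin{itemize}
\item We prove Equation \ref{eq:main} from first principles (Theorem \ref{thm:main}). The only probabilistic tools are Markov's inequality and a union bound.
\item The same proof bounds the error of every row and gives an explicit sample size, with no dependence on degrees or weights.
\item We exhibit an output of the sampler that is a spectral sparsifier and violates Equation \ref{eq:main} (Proposition \ref{prop:example}). So a proof has to use more than spectral similarity.
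\end{itemize}

\section{Related Work}
\subsection{Spectral Sparsification Based Analysis}
The path sampler is due to Cheng et al.\ \cite{cheng}. \textit{NetSMF} \cite{netsmf} brought it to network embedding and converted spectral similarity into Frobenius bounds that depend on the degrees. \textit{PSNE} \cite{psne} adapted the sampler and this analysis to PPR, and we know of no other argument for Equation \ref{eq:main}. For a different sampler, which follows one long trajectory, Qiu et al.\ \cite{qiu} obtained spectral-norm bounds from a matrix Chernoff inequality. From this line of work we keep only the calculation of the probability of a path \cite[Lemmas 3.3 and 3.4]{cheng}, which we redo in Lemma \ref{lem:entry}.

\subsection{Monte Carlo Based Analysis}
Applying scalar concentration to individual PPR values is standard; see Fogaras et al.\ \cite{fogaras} and, for undirected graphs, Lofgren et al.\ \cite{lofgren}. It is also standard to bound the $\ell_2$ error of an empirical distribution through its total mass. Yang et al.\ \cite{yang} recently did so for a single diffusion vector. The square-root tail bound in Lemma \ref{lem:sqrt} goes back to Okamoto \cite{okamoto} for binomial variables, and the convexity step that extends it to bounded summands is Hoeffding's \cite{hoeffding}. Our contribution is the observation that these ideas apply to the row-normalized output of the weighted path sampler, and that they suffice for Equation \ref{eq:main}.

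\section{Preliminaries}
Let $G(V,E)$ be an undirected graph with positive edge weights, no loops, and no isolated vertices. Write $A$ for its weighted adjacency matrix, $d_u=\sum_vA_{uv}$, $D=\mathrm{diag}(d_u)$, and $P=D^{-1}A$. Row $u$ of a matrix $S$ is denoted by $S_u$.

\stitle{Personalized PageRank.} Fix $0<\alpha<1$ and an integer $T\ge1$. Put $\beta_r=\alpha(1-\alpha)^r/\asum$ and $Q=\sum_{r=1}^T\beta_rP^r$, so that $Q$ is row-stochastic. The PPR matrix and its truncation after the term $r=T$ are
\[
\Pi=\sum_{r=0}^\infty\alpha(1-\alpha)^rP^r,\qquad \Pi'=\alpha I+\asum Q .
\]

Algorithm \ref{alg} restates the sampler of \cite{psne}, leaving out bookkeeping that does not affect $\tilde\Pi$. Paths may repeat vertices, and a path with $u_0=u_r$ contributes nothing to the Laplacian $\tilde L$. The orientation of the edge in Line 4 does not matter, because swapping its ends and replacing $j$ by $r+1-j$ only reverses the path. We may therefore take the edge to be uniform among the $2m$ oriented edges.

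\begin{algorithm}[t]
\caption{\textit{The PSNE sampler} \cite{psne}}\label{alg}
\begin{algorithmic}[1]
\STATE Start with the edgeless graph $\tilde G$ on $V$
\FOR{each of $N$ independent rounds}
\STATE Draw $r$ with probability $\beta_r$, then $j$ uniformly from $\{1,\dots,r\}$
\STATE Draw a uniform edge of $G$ and call it $(u_{j-1},u_j)$
\STATE Using $P$, walk $j-1$ steps from $u_{j-1}$ and $r-j$ steps from $u_j$, forming $p=(u_0,\dots,u_r)$
\STATE $Z_p\leftarrow\sum_{i=1}^r2/A_{u_{i-1}u_i}$
\STATE Increase the weight of $\{u_0,u_r\}$ in $\tilde G$ by $2rm/(NZ_p)$
\ENDFOR
\RETURN $\tilde\Pi=\alpha I+\asum(I-D^{-1}\tilde L)$, where $\tilde L$ is the Laplacian of $\tilde G$
\end{algorithmic}
\end{algorithm}

\stitle{Problem Statement.} The statement in \cite{psne} leaves the sample size and the success probability implicit. Its proof takes $0<\epsilon\le1/2$ and invokes the sparsifier of \cite{cheng}, which uses $N=O(Tm\log n/\epsilon^2)$ samples and succeeds with probability at least $1-1/n$. Our task is to prove Equation \ref{eq:main} with these parameters. Some probability of failure is unavoidable, by Proposition \ref{prop:example}.

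\section{Our Proposed Proof}
We first express the sampling error through scalar random sums, then give a tail bound for such sums, and finally add up the errors along each row. Throughout, $c=N/(Tm)$.

\subsection{Entries of the Sampled Matrix}
Both $D^{-1}\tilde L$ and $I-Q$ have non-negative diagonal entries, non-positive off-diagonal entries, and zero row sums. Define
\[
X_{uv}=|\tilde L_{uv}|/d_u,\qquad x_{uv}=|(I-Q)_{uv}| .
\]
Since $\Pi'-\tilde\Pi=\asum(D^{-1}\tilde L-(I-Q))$, the common sign pattern gives
\begin{equation}\label{eq:err}
|\Pi'_{uv}-\tilde\Pi_{uv}|=\asum\,|X_{uv}-x_{uv}| ,
\end{equation}
and the zero row sums give
\begin{equation}\label{eq:mass}
\sum_vX_{uv}=2X_{uu},\qquad\sum_vx_{uv}=2x_{uu}\le2 .
\end{equation}

\begin{lemma}\label{lem:entry}
For all $u,v\in V$, the variable $X_{uv}$ is a sum of independent terms with values in $[0,1/c]$, and $\Ex X_{uv}=x_{uv}$.
\end{lemma}
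\begin{proof}
Each round contributes one non-negative term to $X_{uv}$. This term is $0$ or $2rm/(NZ_pd_u)$, and it can be non-zero only if $u$ is an end of $p$. In that case $p$ contains an edge of weight at most $d_u$. Thus $Z_p\ge2/d_u$, and the term is at most $rm/N\le1/c$.

For the mean, take a path $p=(u_0,\dots,u_r)$ with edge weights $a_i=A_{u_{i-1}u_i}$, and put
\[
w(p)=\frac{a_1\cdots a_r}{d_{u_1}\cdots d_{u_{r-1}}}=d_{u_0}\prod_{i=1}^rP_{u_{i-1}u_i}.
\]
Reversing $p$ preserves $w(p)$, and the sum of $w(p)$ over the paths of length $r$ from $u$ to $v$ is $d_u(P^r)_{uv}$. Given $r$ and $j$, a round draws $p$ with probability
\[
\frac1{2m}\prod_{i<j}\frac{a_i}{d_{u_i}}\prod_{i>j}\frac{a_i}{d_{u_{i-1}}}=\frac{w(p)}{2m\,a_j}.
\]
The average over $j$ is $w(p)Z_p/(4rm)$. So, given $r$, the path $p$ adds expected weight $w(p)/(2N)$ per round. For $u\ne v$, we sum over the paths between $u$ and $v$ in both directions and over the $N$ rounds, and average over $r$. This gives $\Ex|\tilde L_{uv}|=d_uQ_{uv}=d_ux_{uv}$. The case $u=v$ follows from Equation \ref{eq:mass}.
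\end{proof}

\subsection{From Sums to Square Roots}
An entry with a tiny mean cannot be estimated to a small relative error, while a uniform additive error would accumulate over the $n$ entries of a row. The following classical form of the Chernoff bound \cite{okamoto,hoeffding} lies between the two.

\begin{lemma}\label{lem:sqrt}
Let $X$ be a sum of independent terms with values in $[0,1/c]$, and let $x=\Ex X$. For every $\epsilon>0$,
\[
\Pr\big[\,|\sqrt X-\sqrt x|>\epsilon\,\big]\le2e^{-c\epsilon^2}.
\]
\end{lemma}
\begin{proof}
Replacing $(X,\epsilon)$ by $(cX,\sqrt c\,\epsilon)$, we may assume $c=1$. We may also assume $x>0$. For $s>0$ and $y\in[0,1]$, convexity gives $s^y\le1+(s-1)y$, so $\Ex s^X\le e^{(s-1)x}$ by independence. Let $a>0$ and $s=a/x$. Markov's inequality bounds $\Pr[X\ge a]$ when $a>x$, and $\Pr[X\le a]$ when $a<x$, by
\[
s^{-a}\,\Ex s^X\le e^{\,a-x+2a\ln\sqrt{x/a}}\le e^{-(\sqrt a-\sqrt x)^2},
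\]
where the last step is $\ln t\le t-1$. Now take $\sqrt a=\sqrt x\pm\epsilon$. If $\sqrt x\le\epsilon$, the lower tail is empty and only the plus sign is needed.
\end{proof}

\subsection{The Error Bound and Its Analysis}
\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/2$, $0<\delta<1$, and $N\ge Tm\,\epsilon^{-2}\ln(2n^2/\delta)$. With probability at least $1-\delta$, every $u\in V$ satisfies
\[
\|\Pi_u-\tilde\Pi_u\|_2\le(1-\alpha)^{T+1}+4\epsilon\,\asum ,
\]
and hence Equation \ref{eq:main} holds. In particular, $N\ge4Tm\,\epsilon^{-2}\ln n$ suffices for probability $1-1/n$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:entry} and \ref{lem:sqrt} and a union bound, we have $|\sqrt{X_{uv}}-\sqrt{x_{uv}}|\le\epsilon$ for all $u,v$, except with probability at most $2n^2e^{-c\epsilon^2}\le\delta$. Assume these inequalities and fix $u$. Since $x_{uu}\le1$, we have $X_{uu}\le(1+\epsilon)^2\le3$. By Equation \ref{eq:mass},
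\begin{align*}
\sum_v(X_{uv}-x_{uv})^2&\le\epsilon^2\sum_v\big(\sqrt{X_{uv}}+\sqrt{x_{uv}}\big)^2\\
&\le2\epsilon^2\sum_v(X_{uv}+x_{uv})\\
&=4\epsilon^2(X_{uu}+x_{uu})\le16\epsilon^2 .
\end{align*}
So $\|\Pi'_u-\tilde\Pi_u\|_2\le4\epsilon\,\asum$ by Equation \ref{eq:err}. The row $\Pi_u-\Pi'_u$ is non-negative, so its Euclidean norm is at most its sum, which is $\sum_{r>T}\alpha(1-\alpha)^r=(1-\alpha)^{T+1}$. The triangle inequality gives the row bound. Squaring and summing over $u$ gives Equation \ref{eq:main}. For the last claim, take $\delta=1/n$ and use $2n^3\le n^4$.
\end{proof}

The proof of the main theorem is now complete. We add three complements, which are proved in the Appendix. The first applies to every sample size, including the choice $N=cTm$ with constant $c$ made in the experiments of \cite{psne}.

\begin{proposition}\label{prop:anyN}
For all $N\ge1$ and $\epsilon>0$, Equation \ref{eq:main} fails with probability at most $1/(8c\epsilon^2)$.
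\end{proposition}

\stitle{Remark.} On an unweighted graph every round adds weight exactly $m/N$, and $d_u\ge1$. Lemma \ref{lem:entry} then holds with $c=N/m$. Thus Proposition \ref{prop:anyN} holds with this larger $c$, and the factor $T$ can be deleted from the sample size in Theorem \ref{thm:main}.

\vspace{1ex}
The second complement concerns the later steps of PSNE on an unweighted graph. The multiple-perspective step replaces a matrix $S$ by $WS$. Here $0\le W_{uv}\le((d_u+1)(d_v+1))^{-1/2}$ if $v$ is $u$ or a neighbor of $u$, and $W_{uv}=0$ otherwise. An activation function $\sigma$ is then applied to each entry.

\begin{proposition}\label{prop:mp}
For every such $W$ and every $\kappa$-Lipschitz $\sigma$, we have $\|\sigma(W\Pi)-\sigma(W\tilde\Pi)\|_F\le\kappa\|\Pi-\tilde\Pi\|_F$.
\end{proposition}

The secondary bound of \cite{psne} (its Theorem 5) is derived under the assumption $\kappa=1$. Under that assumption we recover it, with $\sqrt n$ in place of $n$. The truncated logarithm $\ln\max(1,n\mu t)$ suggested there has Lipschitz constant $n\mu$ in $t$, so for that function we claim only the bound with $\kappa=n\mu$.

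The last complement concerns the spectral route. Let $L_\beta=D(I-Q)$, and let $\preceq$ denote the order of quadratic forms.

\begin{proposition}\label{prop:example}
Let $T=1$, $\alpha=0.99$, and $\epsilon=1/9$. There is an unweighted graph on which, for every positive multiple $N$ of $m$, the following event has positive probability: $(1-\epsilon)\tilde L\preceq L_\beta\preceq(1+\epsilon)\tilde L$, but Equation \ref{eq:main} fails.
\end{proposition}

\section{Conclusion}
We have proved the Frobenius error bound of PSNE from three elementary facts: the sampled entries are unbiased sums of small terms, their square roots are concentrated, and the absolute sum of a Laplacian row is twice its diagonal entry. The proof needs no spectral sparsification, covers arbitrary degrees and weights, and controls the PPR vector of every source vertex.

\section{Appendix}
\subsection{Further Error Analysis}
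\stitle{The Proof of Proposition \ref{prop:anyN}.} A variable $Y$ with values in $[0,1/c]$ has variance at most $\Ex Y^2\le\Ex Y/c$. Thus Lemma \ref{lem:entry} gives $\Ex(X_{uv}-x_{uv})^2\le x_{uv}/c$. By Equations \ref{eq:err} and \ref{eq:mass},
\[
\Ex\|\Pi'-\tilde\Pi\|_F^2\le2n\,\asum^2/c .
\]
By Markov's inequality, $\|\Pi'-\tilde\Pi\|_F$ exceeds $4\epsilon\,\asum\sqrt n$ with probability at most $1/(8c\epsilon^2)$. Finally, $\|\Pi-\Pi'\|_F\le\sqrt n(1-\alpha)^{T+1}$, as in the proof of Theorem \ref{thm:main}. \qed

\stitle{The Proof of Proposition \ref{prop:mp}.} Let $\Gamma(u)$ consist of $u$ and its $d_u$ neighbors. For any vector $z$, the Cauchy--Schwarz inequality gives
\[
(Wz)_u^2\le(d_u+1)\sum_{v\in\Gamma(u)}W_{uv}^2z_v^2\le\sum_{v\in\Gamma(u)}\frac{z_v^2}{d_v+1}.
\]
Each $v$ lies in $d_v+1$ of the sets $\Gamma(u)$, so $\|Wz\|_2\le\|z\|_2$. Apply this to each column of $\Pi-\tilde\Pi$, and apply the Lipschitz condition to each entry. \qed

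\stitle{The Proof of Proposition \ref{prop:example}.} Let $k=200$. Take a clique on $v_1,\dots,v_k$, and add vertices $y_1,\dots,y_k$ with $y_i$ adjacent to $v_i$ and $v_{i+1}$ (indices modulo $k$). Then $n=2k$. Since $T=1$, we have $L_\beta=L:=D-A$, and each round adds weight $m/N$ to a uniform edge. With positive probability, each clique edge is drawn $N/m$ times, each edge $y_iv_i$ is drawn $2N/m$ times, and no edge $y_iv_{i+1}$ is drawn. Their weights in $\tilde G$ are then $1$, $2$, and $0$.

For $f\in\mathbb R^V$, put $a_i=f(y_i)-f(v_i)$ and $b_i=f(y_i)-f(v_{i+1})$, and let $\bar f$ be the mean of $f$ on the clique. Then $f^\top Lf=K+H$, where
\[
K=k\sum_i(f(v_i)-\bar f)^2,\qquad H=\sum_i(a_i^2+b_i^2).
\]
Since $a_i-b_i=f(v_{i+1})-f(v_i)$, we have $\sum_i(a_i-b_i)^2\le4K/k$. Also $\sum_i(a_i+b_i)^2\le2H$. By the Cauchy--Schwarz inequality,
\[
|f^\top(\tilde L-L)f|=\Big|\sum_i(a_i^2-b_i^2)\Big|\le\sqrt{\frac{8KH}{k}}\le\frac{K+H}{10}.
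\]
Hence $0.9L\preceq\tilde L\preceq1.1L$, which implies the claimed spectral similarity with $\epsilon=1/9$.

On the other hand, each row $y_i$ of $D^{-1}(\tilde L-L)$ has two entries of absolute value $1/2$. So $\|\Pi'-\tilde\Pi\|_F\ge\asum\sqrt n/2$, where $\asum=0.0099$. Therefore
\[
\|\Pi-\tilde\Pi\|_F\ge\sqrt n\big(\asum/2-(1-\alpha)^2\big)=0.00485\sqrt n ,
\]
whereas the right side of Equation \ref{eq:main} equals $0.0045\sqrt n$. \qed

\begin{thebibliography}{11}
\bibitem{cheng} D. Cheng, Y. Cheng, Y. Liu, R. Peng, and S.-H. Teng. 2015. Spectral sparsification of random-walk matrix polynomials. arXiv:1502.03496.
\bibitem{fogaras} D. Fogaras, B. R\'acz, K. Csalog\'any, and T. Sarl\'os. 2005. Towards scaling fully personalized PageRank: Algorithms, lower bounds, and experiments. \textit{Internet Math.} 2(3), 333--358.
\bibitem{hoeffding} W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58, 13--30.
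\bibitem{psne} L. Lin, Y. Yu, Z. Wang, Z. Wang, Y. Zhao, J. Zhao, and T. Jia. 2024. PSNE: Efficient spectral sparsification algorithms for scaling network embedding. In \textit{CIKM}. arXiv:2408.02705.
\bibitem{lofgren} P. Lofgren, S. Banerjee, and A. Goel. 2015. Bidirectional PageRank estimation: From average-case to worst-case. arXiv:1507.08705.
\bibitem{okamoto} M. Okamoto. 1959. Some inequalities relating to the partial sum of binomial probabilities. \textit{Ann. Inst. Statist. Math.} 10, 29--35.
\bibitem{netsmf} J. Qiu, Y. Dong, H. Ma, J. Li, C. Wang, K. Wang, and J. Tang. 2019. NetSMF: Large-scale network embedding as sparse matrix factorization. In \textit{WWW}. arXiv:1906.11156.
\bibitem{qiu} J. Qiu, C. Wang, B. Liao, R. Peng, and J. Tang. 2020. A matrix Chernoff bound for Markov chains and its application to co-occurrence matrices. In \textit{NeurIPS}. arXiv:2008.02464.
\bibitem{ss} D. A. Spielman and N. Srivastava. 2011. Graph sparsification by effective resistances. \textit{SIAM J. Comput.} 40(6), 1913--1926.
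\bibitem{yang} Y. Yang, M. Liao, Y. Pan, G. Wang, and R.-H. Li. 2026. Observation norms govern the local computability of graph diffusion. arXiv:2612.08543.
\bibitem{strap} Y. Yin and Z. Wei. 2019. Scalable graph embeddings via sparse transpose proximities. In \textit{KDD}.
\end{thebibliography}

\end{document}
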